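# Counting Unique Entities Without Linking Them: The Optimal Trade-off for Hash-Based Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of unique entities in a database of $M$ records can be estimated by hashing the records, labelling the pairs that share a bucket, and correcting for the links that were missed. We ask which hashing scheme is best for this purpose and how accurate it can be. Records are unit vectors, duplicates have inner product at least $\alpha$, and each record is nearly orthogonal to all but $M^{o(1)}$ others. At cost $M^{1+\ell}$, too little to find all links, we show that the optimal root mean squared error is $M^{(1+\lambda)/2}$, up to arbitrarily small changes in the exponents, for an explicit $\lambda=\lambda(\alpha,\ell)$. The lower bound covers every data-independent bucketing scheme and every estimator. The matching algorithm keeps the upper tail of one random projection, links the records there, and reweights them with signed weights. It is polynomially more accurate than sampling records and searching for their duplicates with the best known spherical filters. In near-linear time with $\alpha=0.8$, the error falls from $M^{0.68}$ to $M^{0.56}$. In contrast, $(K,L)$ minhashing has worst-case error of order $M$ whenever its cost is polynomially below that of complete linkage.

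## 1 Introduction

Chen, Shrivastava and Steorts (2018) estimate the number of documented victims of the Syrian conflict without resolving every duplicate. They use locality sensitive hashing (LSH) to sample pairs of records, label these pairs, and correct the number of connected components in the resulting graph. Their analysis takes the sampler as given. It treats sampled links as independent, and it assumes that entities with four or more records stay connected.

Their sampler was designed for finding neighbors, and counting is a different task. This raises a natural question: *among all hash-based samplers of a given cost, which allows the most accurate count?* We seek an answer with three properties.

1. It applies to budgets that are polynomially smaller than the cost of complete linkage.
2. It assumes no generative model for duplicates and no constant bound on their number.
3. It accounts for the dependence that shared hash functions create, within and between entities.

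### 1.1 Related Work

Estimating the number of components from a sampled graph goes back to Frank (1978). Klusowski and Wu (2020) give minimax results for vertex sampling. In these works the sampling design is fixed and does not use similarity between records.

The strongest hashing baseline we know combines two results. Chazelle, Rubinfeld and Trevisan (2005) estimate the number of components by exploring those of random vertices. The filters of Andoni, Laarhoven, Razenshteyn and Waingarten (2017) and Christiani (2017) make this exploration fast. In our setting they index the records at cost $M^{1+\ell+o(1)}$ and search at cost $M^{\rho_q+o(1)}$, where

$$\sqrt{\rho_q}+\alpha\sqrt{\ell}=\sqrt{1-\alpha^2}. \tag{1}$$

Averaging reciprocal entity sizes over $M^{1+\ell-\rho_q}$ random records gives error $M^{(1+\rho_q-\ell)/2}$, up to $M^{o(1)}$ factors. We call this *sample-and-search*.

Sampling whole entities through a hash value is the idea of distinct sampling (Gibbons, 2001), which Chen and Zhang (2018) extend to near-duplicates. Tsikouras, Caramanis and Tzamos (2026) count noisy objects using random projections. These works address memory in data streams. Lee, Ng and Shim (2011) and Wu, Charikar and Natchu (2018) use LSH to count similar pairs and neighbors. We know of no earlier determination of the trade-off between hashing cost and the accuracy of an entity count.

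Section 2 describes the samplers we consider. Section 3 gives the estimator and the main theorems, and Section 4 discusses their scope. Proofs are in the appendices.

### 1.2 Challenges and Proposed Solutions

Sample-and-search indexes every record, although few are ever retrieved. It is cheaper to choose the queries from one spherical cap, since their duplicates then lie mostly in a slightly larger cap. Two difficulties follow. A single cap is not a representative sample, and we cannot afford to average over polynomially many caps. Also, some duplicates fall outside the larger cap. We resolve both with one system of signed weights.

**Our Contributions:** We construct a nearly unbiased estimator that improves on sample-and-search for every $\alpha$ and every budget below that of complete linkage (Theorem 1). We prove that no bucketing scheme has a better error exponent (Theorem 2). We also show that minhashing allows no such trade-off in the worst case (Theorem 3).

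## 2 Hash-Based Samplers

### 2.1 Bucketing Schemes

**Definition 1.** A *bucketing scheme* has a finite set of keys. It gives each record a set of keys, computed from that record, a shared random seed and an independent private random number. The *bucket* of a key consists of the records that hold it. Two records are a *candidate pair* if they share a bucket. The *cost* is the expected sum of the squared bucket sizes.

The cost counts both bucket insertions and pairs within buckets. An *estimator* may use all the records, all the randomness, and the true match or non-match label of every candidate pair. It has no other labels. The definition includes LSH tables, filters, random subsampling and sample-and-search.

### 2.2 Minhashing

The minhash of a set is its first element under a random ordering of the vocabulary (Broder, 1997). Two sets have the same minhash with probability equal to their Jaccard similarity. The $(K,L)$ scheme builds $L$ independent tables, each keyed by $K$ independent minhashes. If duplicates have similarity $J_1$ and unrelated records have similarity $J_0$, it finds all links at cost $M^{1+\rho+o(1)}$, where $\rho=\log J_1/\log J_0$ (Indyk and Motwani, 1998).

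## 3 Unique Entity Estimation

### 3.1 Notation

The records $R_1,\dots,R_M$ are unit vectors in $\mathbb R^D$, such as centered and normalized shingle vectors. They are partitioned into $n$ entities. Fix $\alpha\in(0,1)$, and let $D$, $\omega$ and $\beta>0$ depend on $M$, with

$$D,\ \omega\le M^{o(1)},\qquad \omega\beta\to0 .$$

Call two records *look-alikes* if their inner product exceeds $\beta$ in absolute value. A data set is *admissible* if

- any two records of the same entity have inner product at least $\alpha$, and
- each record has at most $\omega$ look-alikes, itself included.

Entities therefore have at most $\omega$ records. Similar records need not be duplicates, which is why labels are needed. The lower bound also uses

$$\omega\to\infty,\qquad \beta^2D/\log M\to\infty. \tag{2}$$

For example, $\omega=\log M$, $\beta=\log^{-2}M$ and $D=\lceil\log^6M\rceil$ satisfy all these conditions.

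By (1), complete linkage is possible at $\ell_*=(1-\alpha)/(1+\alpha)$. We fix $0\le\ell<\ell_*$. Write $\Psi_\alpha(x,y)=x^2+y^2+2\alpha xy$. Call $(x,x')\in[0,\infty)^2$ *feasible* if

$$\Psi_\alpha\Big(\sqrt{x^2+\ell},\sqrt{y^2+\ell}\Big)\ge(1-\alpha^2)(1+\ell),\qquad\text{where } y=\alpha x+\sqrt{\alpha(1-\alpha)}\,x'. \tag{3}$$

Our exponent is

$$\lambda=\lambda(\alpha,\ell)=\min\{x^2+x'^2:(x,x')\text{ is feasible}\}.$$

Section 3.5 shows that $0<\lambda<1$. We will use the following fact for angles $\theta_0,\theta_1\in[0,\pi/2]$:

$$\theta_0+\theta_1\ge\arccos\alpha\iff\Psi_\alpha(\sin\theta_0,\sin\theta_1)\ge1-\alpha^2. \tag{4}$$

Indeed, $\Psi_\alpha(\sin\theta_0,\sin\theta_1)$ increases strictly in each angle. By the laws of sines and cosines, it equals $1-\alpha^2$ when $\theta_0+\theta_1=\arccos\alpha$.

### 3.2 Illustrative Example

This subsection is informal. Take $\ell=0$, put $t=\sqrt{2\log M}$, and project the records on a Gaussian vector. About $M^{1-x^2}$ records score above $xt$. Call them anchors. Their duplicates typically score at least about $\alpha xt$, and only about $M^{1-\alpha^2x^2}$ records do so.

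Filters can join these two sets in near-linear time once $x^2\ge(1-\alpha^2)/(1+3\alpha^2)$. This is (3) with $x'=0$. Uniformly sampled anchors would have to be joined against all records, which requires $x^2\ge1-\alpha^2$. The cap therefore lets us afford polynomially more anchors.

Taking $x'>0$ raises the second threshold further. It exploits the fact that duplicates of one anchor are also similar to each other.

### 3.3 Proposed Unique Entity Estimator

Fix $\varepsilon>0$. Choose a feasible pair with $x>0$ and $x^2+x'^2<\min(1,\lambda+\varepsilon)$, and let $y$ be as in (3). Then $0<x,y<1$. Choose a constant $\eta>0$ so small that $4\eta<\min(x,y)$, $18\eta<\varepsilon$ and

$$\lambda_\eta:=x^2+\frac{(y-\alpha_\eta x)^2}{\alpha_\eta(1-\alpha_\eta)}<\min(1,\lambda+\varepsilon),\qquad \alpha_\eta=(1-\eta)\alpha .$$

This is possible because $\lambda_\eta\to x^2+x'^2$ as $\eta\to0$. Throughout, $t=\sqrt{2\log M}$.

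**The sampler.** Let $u_i=(\sqrt{1-\eta}\,R_i,\sqrt\eta\,e_i)\in\mathbb R^{D+M}$, where $e_i$ is the $i$th basis vector. Draw a standard Gaussian $g\in\mathbb R^{D+M}$. Its last $M$ coordinates are the private random numbers. Record $i$ is an *anchor* if $\langle g,u_i\rangle\ge(x-4\eta)t$. It is *pooled* if $\langle g,u_i\rangle\ge(y-4\eta)t$.

Next we use the product filters of Becker, Ducas, Gama and Laarhoven (2016) and Christiani (2017). Let $b=\lceil1/\eta\rceil$ and $T=\lceil M^{(1+\ell+\eta)/b}\rceil$. Draw independent standard Gaussians $G_{s,a}\in\mathbb R^D$ for $s\le b$ and $a\le T$. An anchor $R$ receives every key $(a_1,\dots,a_b)$ such that

$$\langle G_{s,a_s},R\rangle\ge t\sqrt{(1-x^2)/b}\quad\text{for all }s\le b.$$

A pooled record receives keys by the same rule with $y$ in place of $x$. A record of both kinds receives both sets of keys.

Fix a record $v$, and let $C$ be its entity. Define the *visible set* by $V(g)=\emptyset$ if $v$ is not an anchor, and otherwise

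$$V(g)=\{v\}\cup\{w\in C:w\text{ is pooled}\}.$$

Lemma 1 shows that the labels reveal $V(g)$ with overwhelming probability. Since $n=\sum_v1/|C|$, it remains to estimate $1/|C|$ from $V(g)$.

**Extrapolation weights.** Put

$$\kappa=\omega\beta/\eta,\qquad j=\Big\lceil\frac{10\log M}{\log(1/\kappa)}\Big\rceil,\qquad d=\lceil121\eta^{-2}\rceil+1.$$

Then $j=o(\log M)$ and $d$ is a constant. Let $Z=\{0,\eta/j,2\eta/j,\dots,\eta\}$. Let $\nu(\zeta)$, $\zeta\in Z$, be the Lagrange weights for which $\sum_\zeta\nu(\zeta)p(\zeta)=p(1)$ whenever $p$ is a polynomial of degree at most $j$. They satisfy

$$\|\nu\|_1\le\sum_{i=0}^j\frac{(j/\eta)^j}{i!\,(j-i)!}\le(2e/\eta)^j=M^{o(1)}. \tag{5}$$

**Paths.** A *path* of length $r\ge0$ is a sequence $c=(w_1,\zeta_1,\dots,w_r,\zeta_r)$ with $w_i\in C$ and $\zeta_i\in Z$. Its weight is $\nu(c)=\prod_i\nu(\zeta_i)$. For $1\le i\le r$, let $m_i$ be the shortest vector $m$ such that

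$$\langle m,u_v\rangle\ge x,\qquad\langle m,u_w\rangle\ge y\ \text{ for all }w\in\{w_1,\dots,w_i\}\setminus\{v\}.$$

Let $g_0,z_1,z_2,\dots$ be independent standard Gaussian vectors, and set

$$g_i=\zeta_ig_{i-1}+(1-\zeta_i)\,t\,m_i+\sqrt{1-\zeta_i^2}\,z_i .$$

Then $g_i\sim N(\mu_i,I)$, where $\mu_0=0$ and $\mu_i=\zeta_i\mu_{i-1}+(1-\zeta_i)tm_i$. Put

$$U_i=\begin{cases}V(g_i)&\text{if }\langle g_i-\mu_i,\mu_i\rangle\le\eta t^2,\\ \emptyset&\text{otherwise.}\end{cases}$$

For $W\subseteq C$, let $F_0(W)=1/|W|$ if $v\in W$, and $F_0(W)=0$ otherwise. Define recursively

$$F_i(W)=\mathbf 1\{w_i=\min(W\setminus U_{i-1})\}\,\big(F_{i-1}(W)-F_{i-1}(W\cap U_{i-1})\big).$$

The minimum refers to record indices, and the indicator is zero if $W\subseteq U_{i-1}$. Thus $F_i$ corrects the error made when $w_i$ is the first record overlooked at the previous step.

**The estimator.** Let $\Lambda_c(g)=\exp(\langle g,\mu_r\rangle-|\mu_r|^2/2)$, and set

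$$\varphi_v=\sum_{r<d}\ \sum_{c\text{ of length }r}\nu(c)\,\Lambda_c(g)\,F_r(U_r),\qquad\hat n=\sum_v\varphi_v. \tag{6}$$

In each term, $g_r$ is set equal to the actual $g$. The vectors $g_{r-1},\dots,g_0$ are simulated from their conditional law by

$$g_{i-1}-\mu_{i-1}=\zeta_i(g_i-\mu_i)+\sqrt{1-\zeta_i^2}\,z_i',$$

with fresh standard Gaussians $z_i'$, independent across terms and records.

By induction, $F_r(W)=0$ unless $v,w_1,\dots,w_r\in W$. Hence only paths inside $V(g)$ contribute. For such paths, all $m_i$ and $\mu_i$ lie in the span of $\{u_w:w\in V(g)\}$, and $F_r(U_r)$ involves only the sets $U_i\cap V(g)$. So $\varphi_v$ can be computed from the visible records and their scores, without knowing $C$.

### 3.4 Optimality Properties

Running times count real arithmetic operations, Gaussian draws and label queries. All statements are for sufficiently large $M$.

**Theorem 1.** *Fix $\varepsilon>0$. On every admissible data set, the scheme of Section 3.3 has cost and expected total running time at most $M^{1+\ell+\varepsilon}$, and*

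$$|\mathbb E\hat n-n|\le M^{-6},\qquad\sqrt{\mathbb E(\hat n-n)^2}\le M^{(1+\lambda)/2+\varepsilon}.$$

*Under (2), the cost bound also holds on $M$ independent uniformly random unit vectors.*

**Theorem 2.** *Assume (2). For every $\varepsilon>0$ there is $\delta_0>0$ with the following property. Suppose a bucketing scheme has cost at most $M^{1+\ell+\delta_0}$ on $M$ independent uniformly random unit vectors. Then for every estimator $\tilde n$ there is an admissible data set on which*

$$\sqrt{\mathbb E(\tilde n-n)^2}\ge M^{(1+\lambda)/2-\varepsilon}.$$

*The entities in this data set have size bounded in terms of $\alpha$, $\ell$ and $\varepsilon$.*

The proofs are in Appendices A and B.

### 3.5 Comparison with Sample-and-Search and Minhashing

The origin is infeasible because $\ell<\ell_*$, so $\lambda>0$. With $\rho_q$ from (1), the values $x^2=\rho_q-\ell$ and $y=0$ give equality in the inequality of (3). Replacing $y$ by $\alpha x$ makes that inequality strict, so $x$ can be decreased. Therefore

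$$0<\lambda(\alpha,\ell)<\rho_q-\ell\le1-\alpha^2 .$$

Theorem 1 thus improves on sample-and-search throughout $0\le\ell<\ell_*$.

At $\ell=0$, the left side of (3) is a quadratic form in $(x,x')$ with positive coefficients. Its trace is $1+\alpha+2\alpha^2$ and its determinant is $\alpha(1-\alpha)(1-\alpha^2)$. Dividing $1-\alpha^2$ by its larger eigenvalue gives

$$\lambda(\alpha,0)=\frac{2(1-\alpha^2)}{1+\alpha+2\alpha^2+\sqrt{(1+\alpha+2\alpha^2)^2-4\alpha(1-\alpha)(1-\alpha^2)}} .$$

The error exponents in near-linear time are as follows.

| $\alpha$ | 0.5 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|
| Sample-and-search, $1-\alpha^2/2$ | 0.875 | 0.755 | 0.680 | 0.595 |
| Optimal, $(1+\lambda)/2$ | 0.697 | 0.597 | 0.559 | 0.527 |

Minhashing behaves quite differently.

**Theorem 3.** *Fix $0<J_0<J_1<1$ and $0\le\ell<\rho=\log J_1/\log J_0$, and assume (2). There are constants $k$ and $c_0>0$, and $M$ subsets of $\{1,\dots,D\}$ arranged in groups of size at most $k$, with these properties.*

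1. *Jaccard similarities are $J_1+o(1)$ within groups and $J_0+o(1)$ between groups.*
2. *Take any $(K,L)$ minhash scheme of cost at most $M^{1+\ell}$ on these sets, and any estimator. For some division of the groups into entities, the root mean squared error is at least $c_0M$.*
3. *After centering and normalizing, all these data sets are admissible for every fixed $\alpha<\frac{2(J_1-J_0)}{(1+J_1)(1-J_0)}$.*

So there are data on which minhashing cannot count until it can nearly afford to link everything, while Theorem 1 achieves polynomially small relative error in near-linear time. The proof is in Appendix C.

### 3.6 Putting It All Together

1. **Project.** Compute one score per record and mark the anchors and the pooled records.
2. **Hash.** Place the marked records in buckets using the product filters.
3. **Query.** Label the candidate pairs. For each anchor, collect its pooled matches.
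4. **Estimate.** Evaluate (6) for each anchor and add the results.

## 4 Discussion

We have determined the optimal accuracy exponent for counting entities with a data-independent bucketing scheme, at every budget below that of complete linkage. The optimal sampler concentrates its effort on a small and strongly biased part of the data, and the estimator removes the bias afterwards.

The results are asymptotic and the constants, notably the depth $d$, are large. We report no experiments and draw no conclusion about the Syrian estimate. The upper bound needs correct labels, subpolynomial entity sizes and near-orthogonality of unrelated records. The lower bound concerns general unit vectors and Definition 1. It does not cover schemes tailored to sparse sets, hashing that adapts to the data or to earlier labels, or methods based on fast matrix multiplication (Valiant, 2015).

## Appendix A. Proof of Theorem 1

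### A.1 Recall and Cost

**Lemma 1.** *Except with probability $\exp(-M^{\Omega(1)})$, every anchor shares a key with each of its pooled duplicates. The cost and the expected hashing time are at most $M^{1+\ell+17\eta+o(1)}$.*

*Proof.* Define $\theta_0,\theta_1\in[0,\pi/2)$ by

$$\cos^2\theta_0=\frac{1-x^2}{1+\ell},\qquad\cos^2\theta_1=\frac{1-y^2}{1+\ell}.$$

By (3) and (4), $\theta_0+\theta_1\ge\arccos\alpha$. For duplicates $R,R'$, the arc between them therefore contains a unit vector $e$ within angle $\theta_0$ of $R$ and within angle $\theta_1$ of $R'$.

Project $G_{s,a}$ on a plane containing $R$ and $R'$. Suppose the projection is within distance one of

$$\Big(t\sqrt{(1+\ell)/b}+1/\min(\cos\theta_0,\cos\theta_1)\Big)e.$$

Then $R$ passes the anchor test for $G_{s,a}$, and $R'$ passes the pool test. This event has probability $M^{-(1+\ell)/b-o(1)}$. For fixed $s$, it fails for all $a\le T$ with probability at most $\exp(-M^{\eta/b-o(1)})$. A union bound over $s$ and over pairs proves the first claim.

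A given record holds a given key with probability at most

$$M^{-(x-4\eta)^2-(1-x^2)}+M^{-(y-4\eta)^2-(1-y^2)}\le2M^{-1+8\eta}.$$

Now let $N,N'$ be jointly Gaussian standard normals with correlation at most $\beta$, and let $p,q\ge0$. Bounding the tail of $pN+qN'$ gives

$$\Pr(N\ge p,\ N'\ge q)\le\exp\Big(-\frac{p^2+q^2}{2(1+\beta)}\Big).$$

Hence two records that are not look-alikes both hold the key with probability at most $4M^{-(2-16\eta)/(1+\beta)}$. There are $M^{1+\ell+\eta+o(1)}$ keys and at most $M\omega$ ordered look-alike pairs. This gives the cost bound.

Evaluating the filters takes time $O(MbTD)\le M^{1+3\eta+o(1)}$. Each record's keys form at most two Cartesian products and can be listed in time proportional to their number. ∎

Under (2), two independent uniform records are look-alikes with probability smaller than every power of $M$. The same calculation then bounds the cost on such records.

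### A.2 Size of the Weights

**Lemma 2.** *For every path, $|m_i|^2\le\lambda_\eta$ and $|\mu_i|^2\le\lambda_\eta t^2$. Moreover, $\mathbb E\varphi_v^2\le M^{\lambda_\eta+2\eta+o(1)}$.*

*Proof.* The $u_w$ are linearly independent, so $m_i$ exists. The optimality conditions give

$$m_i=pu_v+\sum_wq_wu_w,\qquad|m_i|^2=px+qy,$$

with $p,q_w\ge0$ and $q=\sum_wq_w$. The vectors $u_w$, $w\in C$, have inner products at least $\alpha_\eta$. Therefore

$$|m_i|^2=2(px+qy)-|m_i|^2\le2(px+qy)-(p^2+2\alpha_\eta pq+\alpha_\eta q^2).$$

The maximum of the right side over real $p,q$ is $\lambda_\eta$. The bound on $\mu_i$ follows by convexity.

We have $|F_r|\le2^r$. If $U_r\ne\emptyset$, then

$$\Lambda_c(g)\le\exp(\eta t^2+|\mu_r|^2/2)\le M^{\lambda_\eta+2\eta}.$$

Let $\Gamma=\sum_{r\le d}(2\omega\|\nu\|_1)^r$, which is $M^{o(1)}$ by (5). Then $|\varphi_v|\le\Gamma M^{\lambda_\eta+2\eta}$. Since $\mathbb E\Lambda_c(g)=1$, we also have $\mathbb E|\varphi_v|\le\Gamma$. Multiplying these bounds proves the claim. ∎

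### A.3 Expectation

The next lemma gives near-unbiasedness when $P=1$. The other polynomials will control dependence between entities.

**Lemma 3.** *For every polynomial $P$ of degree at most $j$,*

$$\Big|\mathbb E[P(g)\varphi_v]-\frac{\mathbb EP(g)}{|C|}\Big|\le M^{-8}\|P\|_2,$$

*where the norm is taken under the standard Gaussian measure $\gamma$.*

*Proof.* **Step 1: an exact expansion.** For a path $c$ of length $r$, take expectations under the forward law of $g_0,\dots,g_r$, and put

$$A_c=\mathbb E[P(g_r)F_r(C)],\qquad B_c=\mathbb E[P(g_r)F_r(U_r)].$$

The function $\Lambda_c$ is the density of $g_r$ with respect to $\gamma$. Hence $\mathbb E[P(g)\varphi_v]$ is the sum of $\nu(c)B_c$ over paths of length less than $d$.

By the definition of $F_{r+1}$,

$$F_r(C)=F_r(U_r)+\sum_{w_{r+1}\in C}F_{r+1}(C).$$

The function $F_{r+1}$ does not depend on $\zeta_{r+1}$ or $z_{r+1}$.

Consider $\mathbb E[P(g_{r+1})\mid g_0,\dots,g_r]$ as a function of $\zeta=\zeta_{r+1}$. Odd powers of $\sqrt{1-\zeta^2}$ have zero expectation, so it is a polynomial in $\zeta$ of degree at most $j$. Its value at $\zeta=1$ is $P(g_r)$. The definition of $\nu$ now gives

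$$A_c=B_c+\sum_{w\in C}\sum_{\zeta\in Z}\nu(\zeta)A_{(c,w,\zeta)}.$$

For the empty path, $A_c=\mathbb EP(g)/|C|$. Iterating, we obtain

$$\frac{\mathbb EP(g)}{|C|}-\mathbb E[P(g)\varphi_v]=\sum_{c\text{ of length }d}\nu(c)A_c. \tag{7}$$

**Step 2: long paths are unlikely.** Fix a path of length $d$. If $F_d(C)\ne0$, then the event

$$\mathcal F=\{w_{i+1}\notin U_i\text{ for all }1\le i<d\}$$

occurs. We bound its probability by a potential argument of the kind used for core-sets (Bădoiu and Clarkson, 2003).

The convex sets defining the $m_i$ are nested, so

$$|m_{i+1}|^2\ge|m_i|^2+|m_{i+1}-m_i|^2 .$$

Since $|m_d|<1$, the set $\mathcal I=\{1\le i<d:|m_{i+1}-m_i|\le\eta\}$ has at least $120\eta^{-2}$ elements.

For every $i\ge1$ we have $|\mu_i-tm_i|=\zeta_i|\mu_{i-1}-tm_i|\le2\eta t$. So for $i\in\mathcal I$, we have $|\mu_i-tm_{i+1}|\le3\eta t$. Comparing with the thresholds that define $U_i$, we see that $w_{i+1}\notin U_i$ forces

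$$\langle g_i-\mu_i,a_i\rangle>\eta t\quad\text{for some }a_i\in\{-u_v,\ -u_{w_{i+1}},\ \mu_i/t\}.$$

These three vectors are deterministic and have norm at most one. The covariance of $g_i$ and $g_{i'}$ is a multiple of the identity, with factor between $0$ and $2^{-|i-i'|}$. For a fixed choice of the $a_i$, the sum $\sum_{i\in\mathcal I}\langle g_i-\mu_i,a_i\rangle$ is thus a centered Gaussian with variance at most $3|\mathcal I|$. A union bound over the choices gives

$$\Pr(\mathcal F)\le3^d\exp(-|\mathcal I|\eta^2t^2/6)\le3^dM^{-40}.$$

**Step 3: the remainder.** Let $\psi(g)=\Pr(\mathcal F\mid g_d=g)$. Then

$$|A_c|\le2^d\int|P|\Lambda_c\psi\,d\gamma\le2^d\|P\|_2\|\Lambda_c\psi\|_2.$$

Since $0\le\psi\le1$ and $\int\Lambda_c^3\,d\gamma=e^{3|\mu_d|^2}\le M^6$, the Cauchy–Schwarz inequality gives

$$\|\Lambda_c\psi\|_2^2\le\Big(\int\Lambda_c^3\,d\gamma\Big)^{1/2}\Big(\int\Lambda_c\psi\,d\gamma\Big)^{1/2}\le M^3\Pr(\mathcal F)^{1/2}.$$

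Hence $|A_c|=O(M^{-8.5})\|P\|_2$. The absolute weights in (7) sum to $M^{o(1)}$, which proves the lemma. ∎

### A.4 Variance

Let $\Phi_v(g)=\mathbb E[\varphi_v\mid g]$. It depends only on the projection of $g$ on $\operatorname{span}\{u_w:w\in C\}$. By Lemma 3, its Hermite components of degrees $1,\dots,j$ have total norm at most $M^{-8}$.

Call $(v,v')$ *close* if some record of the entity $C$ of $v$ has a look-alike in the entity $C'$ of $v'$. There are at most $M\omega^3$ close pairs, including the diagonal. By Lemma 2, they contribute at most $M^{1+\lambda_\eta+2\eta+o(1)}$ to $\operatorname{Var}\hat n$.

Suppose $(v,v')$ is not close. A unit vector $\sum_{w\in C}a_wu_w$ has $\eta\sum a_w^2\le1$, and hence $\sum|a_w|\le\sqrt{\omega/\eta}$. So unit vectors in the spans of $C$ and $C'$ have inner product at most $\omega\beta/\eta=\kappa$ in absolute value.

The degree-$i$ Hermite components of $\Phi_v$ and $\Phi_{v'}$ correspond isometrically to tensors in the $i$th tensor powers of these two spans (Janson, 1997, Chapter 4). Their inner product is therefore at most $\kappa^i$ times the product of their norms. The simulations for $v$ and $v'$ are independent given $g$, so

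$$|\operatorname{Cov}(\varphi_v,\varphi_{v'})|=|\operatorname{Cov}(\Phi_v,\Phi_{v'})|\le M^{-16}+\kappa^j\|\Phi_v\|_2\|\Phi_{v'}\|_2\le2M^{-8}.$$

Here we used $\kappa^j\le M^{-10}$ and $\mathbb E\varphi_v^2\le M^2$. These pairs contribute $o(1)$ in total. Lemma 3 with $P=1$ bounds the bias by $M^{-7}$.

So far we have used the true sets $V(g)$. The algorithm uses the observed ones, which differ only on the exceptional event of Lemma 1. Both versions of $\hat n$ are bounded by $M^3$, so this changes the first two moments by less than any power of $M$.

Finally, each $\varphi_v$ has at most $d(\omega(j+1))^d=M^{o(1)}$ terms. Each term can be evaluated in time polynomial in $\omega$ and $D$, because the quadratic programs for the $m_i$ have constant size. Theorem 1 follows from the choice of $\eta$. ∎

## Appendix B. Proof of Theorem 2

### B.1 Disconnected Groups Carry No Information

The next lemma uses two priors that agree on everything observable. Klusowski and Wu (2020) use a related matching of subgraph counts.

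**Lemma 4.** *Fix $k\ge2$ and let $1\le n_0=o(M)$. Suppose the records contain $N=\lfloor M/k\rfloor$ disjoint groups of size $k$, and the remaining records are entities by themselves. There is a prior on divisions of the groups into entities with the following property. For every candidate graph in which at most $n_0$ groups induce connected subgraphs, every estimator has Bayes mean squared error at least $c_kM^2/n_0$, where $c_k>0$.*

*Proof.* For a partition $\pi$ of $\{1,\dots,k\}$ with $|\pi|$ blocks, let $\chi(\pi)=(-1)^{|\pi|-1}(|\pi|-1)!$. This is the Möbius function from $\pi$ to the one-block partition. Thus, for any partition $\pi_0$ with more than one block, $\chi$ sums to zero over the coarsenings of $\pi_0$.

Evaluating the Stirling identity $z^k=\sum_iS(k,i)\,z(z-1)\cdots(z-i+1)$ at $z=-1$ gives

$$\sum_\pi\chi(\pi)|\pi|=(-1)^{k-1}.$$

Let $B_k$ be the number of partitions, let $\tau=1/(4\sqrt{n_0})$, and define the distributions

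$$p_\pm(\pi)=\frac1{B_k}\Big(1\pm\frac{\tau\chi(\pi)}{(k-1)!}\Big).$$

The prior chooses a fair sign and then divides the groups independently according to $p_\pm$.

Consider a set of pairs that does not connect the group. The event that all these pairs match says that $\pi$ coarsens a partition with more than one block. It therefore has the same probability under $p_+$ and $p_-$. By inclusion–exclusion, the labels in a disconnected group have the same law under both signs.

A connected group contributes Kullback–Leibler divergence at most $\sum(p_+-p_-)^2/p_-\le8\tau^2$. The total divergence is at most $1/2$. By Pinsker's inequality, the two laws of the observed labels are within total variation $1/2$.

The two means of $n$ differ by $2\Delta$, where $\Delta=N\tau/(B_k(k-1)!)$. Under either sign, $\operatorname{Var}n\le Nk^2=o(\Delta^2)$. An estimate within $\Delta/2$ of $n$ therefore identifies the sign, except on an event of probability $o(1)$. Every test of the sign errs with probability at least $1/4$. So the estimate misses by $\Delta/2$ with probability at least $1/4-o(1)$. ∎

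### B.2 An Inequality for Bucketing Schemes

Let $\delta>0$ and $\alpha'=\alpha+\delta<1$. Generate a group of records by

$$Y_i=\sqrt{\alpha'}\,X+\sqrt{1-\alpha'}\,N_i,\qquad R_i=Y_i/|Y_i|,$$

where $X,N_0,N_1,\dots$ are independent standard Gaussians in $\mathbb R^D$. Without loss of generality, the private random numbers $\xi_i$ are standard Gaussian too.

Fix the shared seed. Let $\mathcal K_i$ be the key set of record $i$, and put

$$\sigma_h=\Pr(h\in\mathcal K_0),\qquad q=\Pr(\mathcal K_0\cap\mathcal K_1\ne\emptyset\mid X,N_0,\xi_0).$$

When $q$ is large, record $0$ is likely to be paired with the rest of its group. The next lemma shows that this is rare.

**Lemma 5.** *For every $\varepsilon>0$ there is $\delta\in(0,1-\alpha)$ such that the conditions*

$$\sum_h\sigma_h\le M^{\ell+\delta},\qquad\sum_h\sigma_h^2\le M^{\ell+\delta-1} \tag{8}$$

*imply $\Pr(q\ge M^{-\delta})\le M^{-\lambda+\varepsilon}$.*

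The proof represents entropies as squared norms. This is the method behind the entropic proofs of Brascamp–Lieb inequalities (Carlen and Cordero-Erausquin, 2009; Lehec, 2013).

Let $T_s$ be the Ornstein–Uhlenbeck semigroup. For a bounded probability density $f$ with respect to $\gamma$, de Bruijn's identity states that

$$\operatorname{Ent}(f):=\int f\log f\,d\gamma=\int_0^\infty\!\!\int|\nabla\log T_sf|^2\,T_sf\,d\gamma\,ds. \tag{9}$$

For a subspace $A$ with orthogonal projection $P_A$, write $f_A=\mathbb E_\gamma[f\mid P_Az]$. Then

$$T_sf_A=\mathbb E_\gamma[T_sf\mid P_Az],\qquad\nabla T_sf_A=\mathbb E_\gamma[P_A\nabla T_sf\mid P_Az].$$

Applying (9) to $f_A$ and using the conditional Cauchy–Schwarz inequality gives

$$\operatorname{Ent}(f_A)\le\int_0^\infty\!\!\int|P_A\nabla\log T_sf|^2\,T_sf\,d\gamma\,ds. \tag{10}$$

*Proof of Lemma 5.* **Step 1: subspaces.** Regard $z=(X,N_0,\xi_0,N_1,\xi_1)$ as one standard Gaussian vector. Let $A$, $B$ and $E$ be the subspaces whose projections record $(Y_0,\xi_0)$, $(Y_1,\xi_1)$ and $(X,N_0,\xi_0)$, respectively. Then $E=A\oplus A'$, where $A'$ records $\sqrt{1-\alpha'}X-\sqrt{\alpha'}N_0$.

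Computing covariances with $Y_1$ shows that $P_B$ has norm $\alpha'$ on $A$ and norm $\sqrt{\alpha'(1-\alpha')}$ on $A'$.

**Step 2: a tilted law.** Suppose $p_*=\Pr(q\ge M^{-\delta})>0$, and define the density

$$f=\frac{\mathbf 1\{q\ge M^{-\delta}\}\,\mathbf 1\{\mathcal K_0\cap\mathcal K_1\ne\emptyset\}}{p_*q}.$$

Then $f\le M^\delta/p_*$ and $f_E=\mathbf 1\{q\ge M^{-\delta}\}/p_*$.

Let $H$ be the first common key in a fixed ordering. Under $f$, let $p_h$ be the probability that $H=h$, and let $f_h$ be the conditional density. We keep only keys with $p_h>0$. Put

$$e_1=\sum_hp_h\log_M(1/p_h),\qquad e_2=\sum_hp_h\log_M(1/\sigma_h),\qquad\ell'=\ell+\delta.$$

Jensen's inequality and (8) give

$$e_1-e_2\le\ell',\qquad e_1-2e_2\le\ell'-1. \tag{11}$$

**Step 3: entropies as norms.** Consider the Hilbert space of vector fields $\mathbf a(s,h,z)$ with

$$\|\mathbf a\|^2=\frac1{\log M}\sum_hp_h\int_0^\infty\!\!\int|\mathbf a|^2\,T_sf_h\,d\gamma\,ds.$$

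The projections $P_A$, $P_B$ and so on act pointwise on these fields. Set

$$\mathbf u=\nabla\log T_sf,\qquad\mathbf w=\nabla\log T_sf_h-\mathbf u.$$

Since $f=\sum_hp_hf_h$, we have $\sum_hp_h(T_sf_h)\mathbf w=0$ at every $(s,z)$. So $P\mathbf u$ and $P\mathbf w$ are orthogonal for each projection $P$. The $f_h$ have disjoint supports, and (9) gives

$$\|\mathbf w\|^2=\frac{\sum_hp_h\operatorname{Ent}(f_h)-\operatorname{Ent}(f)}{\log M}=e_1 .$$

Each of the marginals $(f_h)_A$ and $(f_h)_B$ is supported on a set of measure $\sigma_h$. Each therefore has $\operatorname{Ent}\ge\log(1/\sigma_h)$. By (10),

$$\|P_A\mathbf u\|^2+\|P_A\mathbf w\|^2\ge e_2,\qquad\|P_B\mathbf u\|^2+\|P_B\mathbf w\|^2\ge e_2. \tag{12}$$

Similarly, (9) gives $\|\mathbf u\|^2\le\log_M(1/p_*)+\delta$, and (10) gives $\|P_E\mathbf u\|^2\ge\log_M(1/p_*)$. So the part of $\mathbf u$ orthogonal to $E$ has norm at most $\sqrt\delta$.

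Write $x=\|P_A\mathbf u\|$ and $x'=\|P_{A'}\mathbf u\|$. By Step 1,

$$x^2+x'^2\le\log_M(1/p_*)+\delta,\qquad\|P_B\mathbf u\|\le y:=\alpha'x+\sqrt{\alpha'(1-\alpha')}\,x'+\sqrt\delta. \tag{13}$$

**Step 4: the triangle inequality for angles.** Let $d_A=\|\mathbf w-P_A\mathbf w\|$ and $d_B=\|\mathbf w-P_B\mathbf w\|$. Any $A$-valued field and any $B$-valued field make an angle of at least $\arccos\alpha'$. So, if $\mathbf w\neq0$, the angles from $\mathbf w$ to these two subspaces of fields sum to at least $\arccos\alpha'$. By (4),

$$\Psi_{\alpha'}(d_A,d_B)\ge(1-\alpha'^2)e_1.$$

This also holds trivially when $\mathbf w=0$.

Put $e_3=e_2-e_1+\ell'$, which is nonnegative by (11). From (12) and (13),

$$x^2+\ell'\ge d_A^2+e_3,\qquad y^2+\ell'\ge d_B^2+e_3.$$

Using (11) once more,

$$\begin{aligned}\Psi_{\alpha'}\Big(\sqrt{x^2+\ell'},\sqrt{y^2+\ell'}\Big)&\ge\Psi_{\alpha'}(d_A,d_B)+2e_3\\&\ge(1-\alpha'^2)(e_1+2e_3)\\&\ge(1-\alpha'^2)(1+\ell').\end{aligned} \tag{14}$$

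Suppose the lemma fails along a sequence $\delta\to0$. Then (13) gives $x^2+x'^2\le\lambda-\varepsilon+\delta$ along that sequence. A subsequence of the pairs $(x,x')$ converges. By (14) the limit is feasible, and it has $x^2+x'^2\le\lambda-\varepsilon$. This contradicts the definition of $\lambda$. ∎

### B.3 Completing the Proof

We may assume $\varepsilon<\lambda$. Take $\delta$ from Lemma 5, and put $\delta_0=\delta/2$ and $k=\lceil1/\delta\rceil+1$. Generate $\lfloor M/k\rfloor$ independent groups of $k$ records as in Appendix B.2. Let the remaining records be independent and uniform.

By (2) and Gaussian concentration, with probability $1-o(1)$ all inner products within groups are at least $\alpha$, and no other two records are look-alikes. Every division of the groups into entities is then admissible.

Given the seed, the cost on independent uniform records is

$$M\sum_h\sigma_h+M(M-1)\sum_h\sigma_h^2.$$

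By Markov's inequality, (8) holds with probability at least $1/2$ over the seed. Fix such a seed.

In one group, let $q_i$ be the value of $q$ with record $i$ in the role of record $0$. Fix a spanning tree of the group. The probability that all its edges are candidate pairs and all $q_i<M^{-\delta}$ is at most $M^{-\delta(k-1)}$. To see this, remove the leaves one at a time. Given $X$ and the other records with their private numbers, a leaf shares a key with its parent $i$ with probability $q_i$.

There are $k^{k-2}$ spanning trees. By Lemma 5, the group is connected with probability at most

$$kM^{-\lambda+\varepsilon}+k^{k-2}M^{-1}.$$

The expected number of connected groups is thus at most $2M^{1-\lambda+\varepsilon}$. With probability at least $0.9$, the number is at most $n_0=20M^{1-\lambda+\varepsilon}$.

Overall, with probability at least $1/3$ the records are admissible and Lemma 4 applies. Averaging over the records and the prior, we find an admissible data set with mean squared error at least $c_kM^2/(3n_0)$. For large $M$ this exceeds $M^{1+\lambda-2\varepsilon}$. ∎

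## Appendix C. Proof of Theorem 3

**The records.** Put $\theta=2J_1/(1+J_1)$ and $p=2J_0/(1+J_0)$. For each group, draw a base set that contains each token independently with probability $p/\theta$. Each record of the group keeps each base token independently with probability $\theta$. Form $\lfloor M/k\rfloor$ groups of size $k$, with $k$ chosen below, and put each remaining record in a group by itself.

By Hoeffding's inequality, we can fix an outcome in which the Venn diagram of every group, and of every pair of records, has all cell frequencies within $O(\sqrt{\log M/D})$ of their expectations. The Jaccard similarities are then $\theta/(2-\theta)+o(1)=J_1+o(1)$ within groups and $p/(2-p)+o(1)=J_0+o(1)$ between groups. This is property 1.

Subtract $p$ from every coordinate of the indicator vectors and normalize. Between groups, the inner products are $O(\sqrt{\log M/D})=o(\beta)$. Within groups they tend to

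$$\frac{\theta-p}{1-p}=\frac{2(J_1-J_0)}{(1+J_1)(1-J_0)}.$$

This is property 3.

**One minhash.** The pattern of minhash agreements in a group depends on the order in which the Venn cells first appear. Its law is continuous in the cell frequencies. In the limit, the minhashes are the positions of the first base tokens kept by each record, and these are independent geometric variables with parameter $\theta$. So $i\ge2$ given records agree with limiting probability

$$\frac{\theta^i}{1-(1-\theta)^i}\le J_1\theta^{i-2},$$

and disjoint sets of records do so independently.

Choose $J_1'>J_1$ and $0<J_0'<J_0$ with $\rho'=\log J_1'/\log J_0'>\ell$. Note that $\rho'<1$ and $J_1\le\theta$. For large $M$, one minhash agrees along all edges of a given forest with $s\ge1$ edges in a group with probability at most $J_1'\theta^{s-1}$.

**The budget.** The cost is at least $LM$ and at least $LM^2J_0'^K$. Hence $L\le M^\ell$ and $LJ_0'^K\le M^{\ell-1}$. It follows that

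$$LJ_1'^K=L^{1-\rho'}(LJ_0'^K)^{\rho'}\le M^{\ell-\rho'},\qquad\theta^K\le M^{-(1-\ell)\log\theta/\log J_0'}.$$

Both quantities are at most $M^{-a}$ for some $a>0$ that does not depend on $k$. Thus $L(J_1'\theta^{s-1})^K\le M^{-as}$.

**Connectivity.** If a group is connected, some spanning tree splits into forests, each contained in the collisions of a different table. The tables are independent. Summing over trees, splittings and choices of tables, the probability is $O_k(M^{-a(k-1)})$.

Take $k>1+1/a$. With probability $1-o(1)$, no group of size $k$ is connected. Lemma 4 with $n_0=1$ now gives property 2. ∎
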